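# The curse of random quantum data holds for every learner and every training set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. proved that a quantum neural network with a frozen tangent kernel, trained on $m$ random $N$-qubit states, lowers its test loss by at most a fraction $m/(4^N-1)$. We remove the assumptions on both the learner and the training states. For a Haar-random target unitary and a Pauli observable, no learner improves on the zero prediction by more than a fraction $O(m/4^N)$. This holds for arbitrary training states fixed in advance and for labels of infinite precision, and a kernel method attains the order. We give corresponding bounds for all traceless observables. For networks trained outside the frozen regime, we show that the optimal relative decrease of the test loss is of order $\sqrt m/2^N$ when $2^N\le m\le 4^N$.

## I. Introduction

A basic task in quantum machine learning is to predict an observable after an unknown evolution, given its expectation values on some training states. No-free-lunch theorems indicate that learning an unstructured evolution takes exponentially many examples [2, 3]. Zhang et al. [1] found a quantitative form of this obstruction, the *curse of random quantum data*: with inputs from a state 2-design, training changes the test loss by an exponentially small fraction. Their proofs treat the kernel method and quantum neural networks (QNNs) with a frozen tangent kernel. Both make predictions that are affine in the labels.

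A general learner has more to work with. It knows the spectrum of the evolved observable, and each label is an exact real number, so counting bits gives no bound. Earlier lower bounds make further assumptions. Wang et al. bound the risk, up to a constant factor, for labels estimated from measurement shots [4] and for circuits under a perfect-training assumption [5]. In matrix sensing, the limiting Bayes risk is known for noisy i.i.d. measurements whose number is proportional to the number of entries [6]. Other results cover rank-one signals with Gaussian sensing vectors [7], and arbitrary measurements with Gaussian noise [8]. Can a nonlinear learner, given well-chosen states and exact labels, escape the curse?

In this paper we show that it cannot. To our knowledge, this is the first bound of the optimal order that allows arbitrary training states, exact labels and arbitrary learners. The proof turns a weak correlation with the target into accurate recovery of a much smaller unitary, which we then rule out by real algebraic geometry.

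## II. Theoretical results

### A. Background of the learning problem

Let $d=2^N$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $C,c$ for positive absolute constants that may change between lines.

Fix a traceless Hermitian observable $O\ne0$. The target $U$ is Haar distributed, and $H=U^\dagger OU$. The training set is $\mathcal A=\{(\rho_a,y_a)\}_{a=1}^m$, with $m\geq1$ and exact labels $y_a=\mathrm{Tr}[H\rho_a]$. The states $\rho_a$ may be pure or mixed, deterministic or random. We assume only that they are jointly independent of $U$.

A *learner* is any measurable, possibly randomized rule that computes a prediction $z$ from full descriptions of $\mathcal A$ and of a test state $\rho$. The test state is drawn independently from a state 2-design. The test loss, and its mean for the prediction $z=0$, are
$$
\mathcal L_{\mathcal B}=\tfrac12\big(z-\mathrm{Tr}[H\rho]\big)^2,\qquad \mathcal L_0=\frac{\|O\|_F^2}{2d(d+1)} .
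$$
A QNN predicts $z=\mathrm{Tr}[V^\dagger OV\rho]$ for a unitary $V$. Any initialization independent of $U$ has $\mathbb E\mathcal L_{\mathcal B}(0)=2\mathcal L_0$. Theorem 2 of [1] states that, for 2-design states and targets and a frozen kernel,
$$
\mathbb E\mathcal L_{\mathcal B}(\infty)\ge\Big(1-\frac m{4^N-1}\Big)\mathbb E\mathcal L_{\mathcal B}(0). \tag{1}
$$

Our bounds depend on the observable through
$$
\kappa=\frac{d\|O\|^2}{\|O\|_F^2},\qquad
\chi=\begin{cases}\kappa&\text{if $O$ and $-O$ are unitarily equivalent},\\ \min\{\kappa^4,\ \kappa\ln(em)\}&\text{otherwise.}\end{cases}
$$
Every non-identity Pauli string has $\chi=1$. The observables $\sum_nc_nZ_n$ used in [1] have $\chi\le N$.

### B. Generalization error of arbitrary learners

The following two theorems are proved in Appendix D.

**Theorem 1.** *For all training states and every learner,*
$$
\mathbb E\mathcal L_{\mathcal B}\ge\Big(1-\frac{C\chi m}{4^N}\Big)\mathcal L_0 . \tag{2}
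$$
*If the matrices $\rho_a-I/d$ are linearly independent, interpolation with the kernel $\mathrm{Tr}[\rho\rho']-1/d$ has $\mathbb E\mathcal L_{\mathcal B}=\big(1-\frac m{4^N-1}\big)\mathcal L_0$.*

For a Pauli observable, therefore, nonlinear learning and the design of the training set together gain at most a constant factor over the improvement achieved by a kernel method.

**Theorem 2.** *For all training states and every procedure that selects the final unitary $V$ from $\mathcal A$,*
$$
\mathbb E\mathcal L_{\mathcal B}(\infty)\ge\Big(1-\frac{C\sqrt{\chi m}}{2^N}\Big)\mathbb E\mathcal L_{\mathcal B}(0). \tag{3}
$$
*If $O$ is a Pauli string, the training states are independent Haar-random pure states, and $2^N\le m\le4^N$, then some procedure achieves $\mathbb E\mathcal L_{\mathcal B}(\infty)\le(1-c\sqrt m/2^N)\,\mathbb E\mathcal L_{\mathcal B}(0)$.*

Thus Eq. (1) fails outside the frozen regime. Eq. (3) replaces it for every architecture, optimizer and training time.

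We remark that a 2-design target, which suffices for Eq. (1), cannot suffice here. If $U$ is drawn from a finite design, such as the Clifford group, the exact label of one Haar-random state identifies $H$ almost surely.

The factor $\kappa$ is also necessary. Let $O$ have rank $r$, with $r/2$ eigenvalues equal to each of $\pm1$, so that $\kappa=d/r$. The labels of at most $3rd=3\cdot4^N/\kappa$ pure states determine the matrix $B$ of the first $r$ columns of $H$. Almost surely $H=BB_0^{-1}B^\dagger$, where $B_0$ is the top square block of $B$.

Theorem 1 extends to other test ensembles. Let $\mathsf S\neq0$ be the second-moment matrix of the non-identity Pauli expectation values of $\rho$. Then Eq. (2) holds with $4^N$ replaced by $\mathrm{Tr}\,\mathsf S/\|\mathsf S\|$, where $\mathcal L_0$ still denotes the mean loss of the zero prediction. For pure states with diagonal $\mathsf S$, we have $\mathrm{Tr}\,\mathsf S=2^N-1$ and $\|\mathsf S\|\le1$. Hence the pure-state ensembles of [1, Proposition 1], which help training, still suffer an exponential curse for Haar targets.

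### C. Exact measurements of a random unitary

Both theorems rest on a statement about the unitary group. Consider $m$ labels that are real polynomials in the real and imaginary parts of a unitary matrix. Put $m_\star=m$ for *affine* labels (degree at most one) and $m_\star=m\ln(em)$ for *quadratic* labels (degree at most two).

**Theorem 3.** *Let $n$ be a power of two, let $W$ be Haar distributed on $\mathrm U(n)$, and let $y$ consist of $m$ affine or quadratic labels of $W$. Then*
$$
\mathbb E\,\big\|\mathbb E[W\mid y]\big\|_F^2\le Cm_\star/n .
$$

In Appendix C we deduce this from the following statement about accurate recovery.

**Lemma 1.** *There are absolute constants $K\ge2$ and $\delta\in(0,1)$ with the following property. Let $\Theta$ be Haar distributed on $\mathrm U(q)$, and let $y$ consist of $m$ affine or quadratic labels of $\Theta$. If $q^2\ge Km_\star$, every measurable matrix-valued estimator satisfies*
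$$
\Pr\big(\|\hat\Theta(y)-\Theta\|_F\le\delta\sqrt q\big)\le Cq^{-4}.
$$

The proof of Lemma 1, in Appendix B, bounds the volume of a polynomial image by methods from Yomdin's quantitative Sard theory [9]. It also needs an anti-concentration bound for a Jacobian. Bounds for general polynomials on the unitary group appear in [10], and our quadratic case is an estimate of that kind. The affine case uses the special form of the Jacobian to avoid a logarithm. To make the physical labels affine, we use subspaces on which $O$ compresses to zero, as in the theory of higher-rank numerical ranges [11].

## III. Discussion

For Haar targets, the curse persists without linearized training, label noise or random training states. Escaping it requires structure in the target or a test ensemble of small effective dimension.

Three limitations remain. Our constant $C$ is very large, so the results describe scaling and are not numerical bounds for small devices. For asymmetric spectra with unbounded $\kappa$, we obtain linear dependence on $\kappa$ only with an extra factor $\ln(em)$. Finally, we do not treat training states chosen adaptively from earlier labels.

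# Supplemental Material

## Appendix A: Technical lemmas

We use the following consequence of Schur's lemma. If $R$ is Haar on $\mathrm U(n)$, $X$ is traceless, and $\Pi$ projects orthogonally onto a $j$-dimensional complex space of traceless matrices, then
$$
\mathbb E\|\Pi(R^\dagger XR)\|_F^2=\frac{j}{n^2-1}\|X\|_F^2 . \tag{A1}
$$

### 1. Lemmas about real algebraic sets

By Milnor's theorem [12], the common zero set in $\mathbb R^\nu$ of polynomials of degree at most three has at most $5^\nu$ connected components. Write $\mathrm{vol}_j$ for $j$-dimensional Hausdorff measure. The next bound is standard.

**Lemma S1.** *Let $\Sigma\subset\mathbb R^{2k}$ be a coordinate projection of such a zero set, with $\nu\le3k$. If $\dim\Sigma\le j$ and $1\le j\le 2k$, then every ball $B$ of radius $\epsilon\sqrt k$ satisfies $\mathrm{vol}_j(\Sigma\cap B)\le C^k\epsilon^j$.*

*Proof.* The Cauchy–Binet and area formulas [13] give
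$$
\mathrm{vol}_j(\Sigma\cap B)\le\sum_{\mathrm{pr}}\int_{\mathrm{pr}(B)}\#\big(\Sigma\cap \mathrm{pr}^{-1}(t)\big)\,dt ,
$$
where $\mathrm{pr}$ runs over the at most $4^k$ coordinate projections onto $\mathbb R^j$. Almost every slice is finite because $\dim\Sigma\le j$. A finite slice is the image of a zero set with at most $5^{3k}$ components, so it has at most $5^{3k}$ points. Finally, $\int e^{-\pi|x|^2}dx=1$ shows that $\mathrm{pr}(B)$ has volume at most $e^{\pi k}\epsilon^j$. ∎

### 2. Lemmas about small values of analytic functions

We use Cartan's estimate [14, Lecture 11]. Suppose $g$ is entire, $g(0)=1$, and $|g|\le e^L$ on $|z|\le2er$. For $0<\eta<1$, we then have $\ln|g|\ge-L\ln(C/\eta)$ on $|z|\le r$, outside discs whose radii sum to at most $\eta r$.

We also need a Mahler-type inequality.

**Lemma S2.** *Let $g$ be a vector-valued polynomial on $\mathbb C^q$ of degree at most $2q$ in each variable. Let $\alpha=1/(4q)$, and let $\zeta$ be uniform on the unit torus. For every $z\in\mathbb C^q$,*
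$$
\mathbb E|g(\zeta)|^{-\alpha}\le2^q\,|g(z)|^{-\alpha}\prod_i\max(1,|z_i|)^{1/2}.
$$

*Proof.* We may assume $g(z)\ne0$. Pairing with $g(z)/|g(z)|$ reduces the claim to scalar $g$. In one variable, each root $w$ satisfies
$$
|z-w|\le\max(1,|z|)(1+|w|),\qquad|\zeta-w|\ge(1+|w|)|\sin(\theta/2)|,
$$
where $\theta=\arg\zeta-\arg w$ is uniform on $[-\pi,\pi]$. There are at most $2q$ roots, and $\mathbb E|\sin(\theta/2)|^{-1/2}\le\mathbb E|\theta/\pi|^{-1/2}=2$. Hölder's inequality gives the one-variable bound with the factor $2\max(1,|z|)^{1/2}$. Apply it to each variable in turn. ∎

### 3. Lemmas about random matrices

For a matrix $T$ with singular values $s_i$, put $\mu(T)=\prod_i\max(1,s_i)$.

**Lemma S3.** *Let $T=G_2G_1^{-1}$, where $G_1,G_2$ are independent standard complex Gaussian $q\times q$ matrices. The law of $T$ is invariant under left and right multiplication by unitaries, the matrix $(I+T)(I-T)^{-1}$ has the same law, and $\mathbb E\mu(T)\le4^q$.*

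*Proof.* The first two claims follow from Gaussian invariance and the identity $(I+T)(I-T)^{-1}=(G_1+G_2)(G_1-G_2)^{-1}$.

Stack $G_1,G_2$ into a $2q\times q$ matrix $G$. Then
$$
|\det G_1|^{-1}=\det(I+T^\dagger T)^{1/2}\det(G^\dagger G)^{-1/2}.
$$
The two factors are independent, because $T$ depends only on the column span of $G$. By Bartlett's decomposition, $|\det G_1|^2$ and $\det G^\dagger G$ are products of independent Gamma variables of shapes $1,\dots,q$ and $q+1,\dots,2q$, respectively.

Let $g_j=\Gamma(j-\frac12)/\Gamma(j)$. Jensen's inequality gives $g_j\ge j^{-1/2}$, and induction gives $g_j\le(\pi/j)^{1/2}$. Hence
$$
\mathbb E\mu(T)\le\mathbb E\det(I+T^\dagger T)^{1/2}=\prod_{j=1}^q\frac{g_j}{g_{q+j}}\le\pi^{q/2}\binom{2q}q^{1/2}\le4^q .\qquad∎
$$

## Appendix B: Recovery from exact labels

Throughout this appendix $k=q^2=\dim\mathrm U(q)$, and gradients are taken along $\mathrm U(q)$.

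### 1. Bounds on the Jacobian

For labels $f=(f_1,\dots,f_p)$ with $1\le p\le m$, let
$$
J=\det\big(\langle\nabla f_a,\nabla f_b\rangle\big)^{1/2},\qquad J_*=\max_{\mathrm U(q)}J .
$$

**Lemma S4.** *Suppose $J_*>0$. Then $\Pr(J(\Theta)\le e^{-24k}J_*)$ is at most $e^{-q}$ for affine labels, and at most $Cmk\,e^{-ck/m}$ for quadratic labels.*

*Proof.* After a left translation, we may assume $J_*=J(I)$.

*Affine labels.* Write $f_a(W)=\mathrm{Re}\,\mathrm{Tr}[A_aW]+\text{const}$. Its gradient is $\frac12(A_a^\dagger-WA_aW)$. Hermitian inner products between tangent vectors at $W$ are real. So $J$ is a constant multiple of the restriction to $\mathrm U(q)$ of
$$
\Omega(Z)=\Big|\bigwedge_{a}\big(A_a^\dagger-ZA_aZ\big)\Big| ,
$$
where the wedge is taken in the complex Hilbert space $\mathbb C^{q\times q}$. Also define
$$
\tilde\Omega(T)=\Big|\bigwedge_a\big((I-T)A_a^\dagger(I-T)-(I+T)A_a(I+T)\big)\Big| ,
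$$
so that $\tilde\Omega(0)=\Omega(I)$.

Each factor in either wedge has the form $Q(T)=B+TB'+B''T+TB'''T$. For unitaries $U_1,U_2$, the $(i,j)$ entry of $U_1^\dagger Q(U_1\mathrm{diag}(w)U_2)U_2^\dagger$ is a linear combination of $1,w_i,w_j,w_iw_j$. Each coordinate of the wedge is a determinant whose rows correspond to distinct pairs $(i,j)$. Its degree in each variable $w_l$ is therefore at most $2q$, whatever the value of $p$. Thus Lemma S2 applies.

Take $T$ from Lemma S3 and put $Z=(I+T)(I-T)^{-1}$. Each has the law of $U_1\mathrm{diag}(s)U_2$, with independent Haar $U_1,U_2$ that are independent of the singular values $s$.

Apply Lemma S2 to $\tilde\Omega(U_1\mathrm{diag}(s_iw_i)U_2)$ at $z=0$, and average. This gives
$$
\mathbb E\,\tilde\Omega(T)^{-\alpha}\le2^q\,\Omega(I)^{-\alpha}. \tag{B1}
$$
Apply it to $\Omega(U_1\mathrm{diag}(w)U_2)$ at $z=s$, take square roots using Jensen's inequality, and average. This gives
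$$
\mathbb E\,\Omega(\Theta)^{-\alpha/2}\le2^{q/2}\,\mathbb E\big[\mu(Z)^{1/4}\Omega(Z)^{-\alpha/2}\big]. \tag{B2}
$$

The map $X\mapsto(I-T)X(I-T)$ takes the factors of $\Omega(Z)$ to those of $\tilde\Omega(T)$. Its singular values are the pairwise products of those of $I-T$. Consequently
$$
\tilde\Omega(T)\le\mu(I-T)^{2q}\,\Omega(Z)\le\big(2^q\mu(T)\big)^{2q}\,\Omega(Z). \tag{B3}
$$
We obtain
$$
\begin{aligned}
\mathbb E\,\Omega(\Theta)^{-\alpha/2}
&\le2^{3q/4}\,\mathbb E\big[\mu(Z)^{1/4}\mu(T)^{1/4}\tilde\Omega(T)^{-\alpha/2}\big]\\
&\le2^{9q/4}\,\Omega(I)^{-\alpha/2}.
\end{aligned}
$$
The first line uses Eqs. (B2) and (B3). The second uses Hölder's inequality with exponents $(4,4,2)$, Lemma S3 and Eq. (B1). Markov's inequality now bounds the required probability by $2^{9q/4}e^{-3q}\le e^{-q}$.

*Quadratic labels.* In a left-invariant orthonormal frame, the coordinates of $\omega=\bigwedge_a\nabla f_a$ are polynomials of degree at most $2m$. For Hermitian $X$ with $\|X\|=1$, set
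$$
g(s)=\langle\omega(e^{isX}),\omega(I)\rangle/J_*^2 .
$$
This is an exponential sum with frequencies in $[-2m,2m]$. It satisfies $g(0)=1$ and $|g(s)|\le J(e^{isX})/J_*\le1$ for real $s$. Bernstein's inequalities give $|g'|\le2m$ on $\mathbb R$ and $|g(z)|\le e^{2m|\mathrm{Im}\,z|}$.

The set of $s\in[0,\pi]$ with $|g(s)|\le e^{-24k}$ thus lies in $[1/(4m),\pi]$. By Cartan's estimate its length is at most $Ce^{-ck/m}$.

Write a Haar unitary as $e^{isX}$ with $\|X\|=1$ and $0<s<\pi$. Given $X$, with eigenvalues $x_i$, the density of $s$ is proportional to
$$
s^{k-1}\prod_{i<j}\mathrm{sinc}^2\big(s(x_i-x_j)/2\big),\qquad \mathrm{sinc}\,t=\frac{\sin t}{t}.
$$
The product is nonincreasing on $[0,\pi]$, so the density is at most $k/s$. On the set in question it is at most $4mk$, which proves the claim. ∎

### 2. Proof of Lemma 1

Give $\mathbb C^{q\times q}=\mathbb R^{2k}$ the norm $\sqrt q\,\|\cdot\|_F$. This does not change $J/J_*$. The group lies in a ball of radius $\sqrt k$, and
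$$
\mathrm{vol}_k\,\mathrm U(q)=q^{k/2}(2\pi)^{q(q+1)/2}\Big/\prod_{j<q}j!\ \ge1 .
$$
If all labels are constant, replace one by a nonconstant affine label. This can only help the estimator. Let $p\ge1$ be the largest rank attained by the differential of the label map. Choose $p$ of the labels, $f=(f_1,\dots,f_p)$, with $J_*>0$. Note that $p\le m\le k/2$.

*The image is small.* For a real linear functional $\ell$ on $\mathbb R^{2k}$, let
$$
\Sigma_\ell=\Big\{W\in\mathrm U(q):\nabla\ell(W)=\sum_a\lambda_a\nabla f_a(W)\text{ for some }\lambda\in\mathbb R^p\Big\}.
$$
In a left-invariant frame, these equations have degree at most three in $(W,\lambda)$. For fixed $W$, the admissible $\ell$ form a linear space of dimension at most $k+p$. So the semialgebraic set of pairs $(W,\ell)$ has dimension at most $2k+p$. Since $\ell$ ranges over $2k$ dimensions, some $\ell$ has $\dim\Sigma_\ell\le p$.

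Every nonempty regular fiber of $f$ meets $\Sigma_\ell$, at a point where $\ell$ is largest on that fiber. Sard's theorem, the area formula and Lemma S1 give
$$
\mathrm{vol}_p\,f(\mathrm U(q))\le J_*\,\mathrm{vol}_p\,\Sigma_\ell\le C^kJ_* . \tag{B4}
$$

*The estimator succeeds on a small part of each fiber.* Let $\mathcal E\subset\mathrm U(q)$ be the success event, and let $t$ be a regular value of $f$. By the maximality of $p$, the gradients of the remaining labels lie in the span of the $\nabla f_a$ along $f^{-1}(t)$. Those labels are therefore constant on each connected component of this manifold.

By Milnor's theorem, $\hat\Theta$ takes at most $C^k$ values on $f^{-1}(t)$. Hence $\mathcal E\cap f^{-1}(t)$ is covered by $C^k$ balls of radius $\delta\sqrt k$. Lemma S1 yields
$$
\mathrm{vol}_{k-p}\big(\mathcal E\cap f^{-1}(t)\big)\le C^k\delta^{k-p}\le C^k\delta^{k/2}. \tag{B5}
$$

*Conclusion.* The coarea formula [13], together with Eqs. (B4) and (B5), gives
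$$
\mathbb E[J\mathbf 1_{\mathcal E}]\le\int\mathrm{vol}_{k-p}\big(\mathcal E\cap f^{-1}(t)\big)\,dt\le C^k\delta^{k/2}J_* ,
$$
where $C$ does not depend on $\delta$. Therefore
$$
\Pr(\mathcal E)\le\Pr(J\le e^{-24k}J_*)+\big(Ce^{24}\sqrt\delta\big)^k .
$$
Choose $\delta$ so that the last term is at most $e^{-k}$. Lemma S4 then settles the affine case.

In the quadratic case, put $x=k/m\ge K\ln(em)$. Then
$$
q^4\cdot mk\,e^{-ck/m}=m^4x^3e^{-cx}\le x^3e^{-(c-4/K)x},
$$
which is bounded once $K\ge8/c$. ∎

## Appendix C: Proof of Theorem 3

Let $M=\mathbb E[W\mid y]$ and $\phi=M/\|M\|_F$. If $M=0$, let $\phi$ be a fixed matrix with $\|\phi\|_F=1$. Put $\tau=\mathrm{Tr}[\phi W^\dagger]$. Since $\mathbb E[\tau\mid y]=\|M\|_F$, it suffices to prove $\mathbb E|\tau|^2\le Cm_\star/n$.

Let $q\le n$ be a power of two with $q^2\ge Km_\star$, and put $t_q=8q/(\delta\sqrt n)$. We claim that
$$
\Pr(|\tau|\ge t_q)\le Cq^{-4}. \tag{C1}
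$$

Set $b=n/q$ and generate $W$ as
$$
W=R\,(\Theta\otimes I_b)\,R',
$$
where $R,R'\in\mathrm U(n)$ and $\Theta\in\mathrm U(q)$ are independent Haar unitaries. Because $R'$ is Haar, $W$ is Haar and independent of $(R,\Theta)$. Given $(R,R')$, the labels are polynomials in $\Theta$ with the same degree bound.

An observer who knows $R$, $R'$ and $y$ can compute the partial trace
$$
\Psi=\mathrm{Tr}_b[R^\dagger\phi R'^\dagger]=\mathrm{Tr}_b[R^\dagger\phi W^\dagger R]\,\Theta=\Big(\frac\tau qI+\Xi\Big)\Theta .
$$
Here $\Xi=\mathrm{Tr}_b[R^\dagger X_0R]$, and $X_0$ is the traceless part of $\phi W^\dagger$. The matrix $X_0$ is a function of $W$, and $\|X_0\|_F\le1$. The projection of $R^\dagger X_0R$ onto $\mathbb C^{q\times q}\otimes I_b$ has squared norm $\|\Xi\|_F^2/b$. So Eq. (A1) gives
$$
\mathbb E\big[\|\Xi\|_F^2\mid W\big]\le b\,\frac{q^2-1}{n^2-1}\le\frac qn .
$$

Given $W$, we thus have $\|\Xi\|_F\le2\sqrt{q/n}$ with probability at least $3/4$. If also $|\tau|\ge t_q$, then $\|q\Psi/\tau-\Theta\|_F\le\delta\sqrt q/4$. Rescaling to norm $\sqrt q$ at most doubles this error, so
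$$
\Big\|e^{-i\arg\tau}\frac{\sqrt q\,\Psi}{\|\Psi\|_F}-\Theta\Big\|_F\le\frac{\delta\sqrt q}2 .
$$
The observer outputs $\hat\Theta=e^{i\vartheta}\sqrt q\,\Psi/\|\Psi\|_F$ with an independent uniform phase $\vartheta$, or outputs zero if $\Psi=0$. With probability $\delta/(2\pi)$, the phase is within $\delta/2$ of $-\arg\tau$. Hence
$$
\Pr\big(\|\hat\Theta-\Theta\|_F\le\delta\sqrt q\big)\ge\frac{3\delta}{8\pi}\Pr(|\tau|\ge t_q).
$$
Lemma 1, applied conditionally on $(R,R',\vartheta)$, proves Eq. (C1).

Let $q_0$ be the least power of two with $q_0^2\ge Km_\star$. We always have $|\tau|\le\sqrt n<t_n$. If $q_0>n$, then $|\tau|^2\le q_0^2/n\le Cm_\star/n$. Otherwise, summing over powers of two,
$$
\mathbb E|\tau|^2\le t_{q_0}^2+\sum_{q_0\le q\le n}t_{2q}^2\,Cq^{-4}\le\frac{Cm_\star}n .\qquad∎
$$

## Appendix D: Generalization error

### 1. Proof of Theorem 1

Condition on the training states. The quantity
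$$
\|X\|_*=\Big(\mathbb E\big\|\mathbb E[U^\dagger XU\mid y]\big\|_F^2\Big)^{1/2}
$$
is a seminorm, and it is invariant under taking adjoints. Put $\bar H=\mathbb E[H\mid y]$ and $\gamma=\|O\|_*^2/\|O\|_F^2$.

The optimal prediction is the conditional mean $\mathrm{Tr}[\bar H\rho]$. For traceless Hermitian $X$, a state 2-design gives $\mathbb E(\mathrm{Tr}[X\rho])^2=\|X\|_F^2/(d(d+1))$. So every learner satisfies
$$
\mathbb E\mathcal L_{\mathcal B}\ge\frac{\mathbb E\|H-\bar H\|_F^2}{2d(d+1)}=(1-\gamma)\mathcal L_0 .
$$
For Eq. (2), it remains to prove
$$
\gamma\le C\chi m/d^2. \tag{D1}
$$

Let $P$ be an orthogonal projector whose rank $n$ is a power of two. Write $U=(W\oplus I)U_0$, where $W$ is Haar on the range of $P$ and $U_0$ is an independent Haar unitary. Given $U_0$, the labels are quadratic in $W$. Their quadratic part comes from $W^\dagger POPW$, so they are affine if $POP=0$.

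If $X=(I-P)XP$, then $U^\dagger XU=U_0^\dagger X(W\oplus0)U_0$. Jensen's inequality and Theorem 3, applied conditionally on $U_0$, give
$$
\|X\|_*^2\le\|X\|^2\,\mathbb E\big\|\mathbb E[W\mid y,U_0]\big\|_F^2\le\frac{Cm_\star\|X\|^2}n . \tag{D2}
$$
Here $m_\star=m$ if $POP=0$, and $m_\star=m\ln(em)$ in general. We now express $O$ through such matrices $X$ in three ways.

*Symmetric spectrum.* Pair the vectors of an orthonormal eigenbasis as $u_j,v_j$ with opposite eigenvalues. Let $P$ project onto the span of the $d/2$ vectors $u_j+v_j$. Then $POP=0$ and $O=X+X^\dagger$, where $X=(I-P)OP$. Eq. (D2) gives $\gamma\le C\kappa m/d^2$.

*General spectrum, with a logarithm.* Let $P$ be a Haar-random projector of rank $d/2$. The linear map $Y\mapsto\mathbb E_P[(I-P)YP]$ commutes with unitary conjugation, annihilates $I$, and has trace $d^2/4$. Therefore
$$
\mathbb E_P[(I-P)OP]=\frac{d^2}{4(d^2-1)}\,O .
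$$
Convexity of the seminorm and Eq. (D2) give $\gamma\le C\kappa m\ln(em)/d^2$.

*General spectrum, without a logarithm.* Normalize $\|O\|=1$. Let the $n_+$ positive eigenvalues be $\lambda_i$, with eigenvectors $u_i$. Let the $n_-$ negative eigenvalues be $-\lambda_j'$, with eigenvectors $v_j$. Since $O$ is traceless,
$$
\sigma:=\sum_i\lambda_i=\sum_j\lambda_j'\ge\tfrac12\|O\|_F^2=\frac d{2\kappa}.
$$
Let $n$ be the largest power of two with $n\le\min(n_+,n_-)$. Then $n\ge\sigma/2\ge d/(4\kappa)$ and $n_+n_-\le2nd$.

Choose a uniformly random matching of $n$ pairs $(i,j)$, and independent uniform phases $\theta_{ij}$. For each matched pair, set
$$
s_{ij}=\frac{\sqrt{\lambda_j'}\,u_i+e^{i\theta_{ij}}\sqrt{\lambda_i}\,v_j}{\sqrt{\lambda_i+\lambda_j'}} .
$$
These vectors are orthonormal, and the projector $P$ onto their span satisfies $POP=0$. The matrix
$$
X=O\sum_{\text{matched }(i,j)}(\lambda_i+\lambda_j')\,s_{ij}s_{ij}^\dagger
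$$
has $X=(I-P)XP$ and $\|X\|\le2$. Averaging over the phases and the matching gives
$$
\mathbb EX=\frac n{n_+n_-}\sum_{i,j}\lambda_i\lambda_j'\big(u_iu_i^\dagger-v_jv_j^\dagger\big)=\frac{n\sigma}{n_+n_-}\,O .
$$
The coefficient is at least $1/(4\kappa)$. Convexity and Eq. (D2) yield $\|O\|_*^2\le C\kappa^2m/n\le C\kappa^3m/d$. Thus $\gamma\le C\kappa^4m/d^2$, which completes the proof of Eq. (D1).

*The kernel method.* Kernel interpolation predicts $\mathrm{Tr}[\Pi(H)\rho]$, where $\Pi$ projects onto the span of the $\rho_a-I/d$. Eq. (A1) with $j=m$ gives the stated loss. ∎

For a general test ensemble, let $h$ and $\bar h$ be the Pauli coefficient vectors of $H$ and $\bar H$. Eq. (A1) gives $2\mathcal L_0=|h|^2\,\mathrm{Tr}\,\mathsf S/(d^2-1)$. The optimal prediction lowers this quantity by $\mathbb E[\bar h^{\mathsf T}\mathsf S\bar h]\le\|\mathsf S\|\gamma|h|^2$. Eq. (D1) then proves the extension stated in Section II B.

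### 2. Proof of Theorem 2

Since $\|V^\dagger OV\|_F=\|H\|_F=\|O\|_F$, every QNN satisfies
$$
\mathbb E\mathcal L_{\mathcal B}=2\mathcal L_0\Big(1-\frac{\mathbb E\,\mathrm{Tr}[V^\dagger OVH]}{\|O\|_F^2}\Big). \tag{D3}
$$
At initialization the fraction vanishes. After training, we may replace $H$ by $\bar H$, and Cauchy–Schwarz bounds the fraction by $\sqrt\gamma$. Eq. (D1) now gives Eq. (3).

For the second claim, define
$$
M=\sum_a\mathrm{sgn}(y_a)\,(\rho_a-I/d),\qquad\text{so that}\qquad \mathrm{Tr}[MH]=\sum_a|y_a| .
$$
Each $(1+y_a)/2$ has the $\mathrm{Beta}(d/2,d/2)$ law. Thus $\mathbb Ey_a^2=1/(d+1)$ and $\mathbb Ey_a^4\le3(\mathbb Ey_a^2)^2$. The Paley–Zygmund inequality gives $\mathbb E|y_a|^{1/2}\ge cd^{-1/4}$.

Given $H$, the summands of $M$ are independent. Their mean is traceless and commutes with every unitary that commutes with $H$, so it equals $(\mathbb E|y_1|/d)H$. Since $m\le d^2$,
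$$
\|\mathbb E[M\mid H]\|\le md^{-3/2}\le\sqrt{m/d}.
$$
For a unit vector $v$, we have $\Pr(d\,v^\dagger\rho_av>t)\le e^{-t/2}$. Bernstein's inequality for subexponential variables and $m\ge d$ imply, for $t\ge1$,
$$
\Pr\Big(\big|v^\dagger(M-\mathbb E[M\mid H])v\big|>t\sqrt{m/d}\Big)\le2e^{-ctd}.
$$
A union bound over a $1/4$-net of at most $9^{2d}$ unit vectors gives $\mathbb E\|M\|\le C\sqrt{m/d}$.

The eigenvalue vector of $M/\|M\|$ lies in the polytope $\{x\in[-1,1]^d:\sum_ix_i=0\}$. Since $d$ is even, its vertices are the balanced sign vectors. The learner can therefore draw $V$ so that the mean of $V^\dagger OV$, given $\mathcal A$, is $M/\|M\|$. Two applications of Cauchy–Schwarz give
$$
\mathbb E\,\mathrm{Tr}[V^\dagger OVH]=\mathbb E\frac{\sum_a|y_a|}{\|M\|}\ge\frac{m\,(\mathbb E|y_1|^{1/2})^2}{\mathbb E\|M\|}\ge c\sqrt m .
$$
Substituting this and $\|O\|_F^2=d$ into Eq. (D3) completes the proof. ∎
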